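# Optimal Multiplier Degrees for the Chordal Decomposition of Sum-of-Squares Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum-of-squares (SOS) matrix with a chordal sparsity pattern need not split into SOS matrices supported on cliques, but it does so after multiplication by a suitable polynomial. We determine the degree of this multiplier. For entries of degree at most $2d$, degree $2d\,w(G)$ suffices in any number of variables, where $w(G)$ is an explicit sum over the minimal separators of the sparsity graph $G$. This bound is exact whenever all minimal separators have the same size, which covers trees, band patterns and block-arrow patterns. For every other chordal graph, it is exact up to an additive constant independent of $d$. In particular, the worst case over all chordal patterns of order $r$ is exactly $2d\lfloor (r-1)^2/4\rfloor$.

## I. Introduction

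A positive semidefinite (PSD) matrix with a chordal pattern is a sum of PSD matrices supported on cliques [1]. This fact is a basic tool of sparse semidefinite programming [2], but it fails for polynomial entries. Take
$$
P(x)=\begin{bmatrix}1+x^2&1&0\\1&1&x\\0&x&1+x^2\end{bmatrix}
=\begin{bmatrix}1&1&x\\x&0&-1\end{bmatrix}^{\mathsf T}\begin{bmatrix}1&1&x\\x&0&-1\end{bmatrix}.\tag{1}
$$
The only way to share the middle entry between two PSD blocks is $\frac1{1+x^2}+\frac{x^2}{1+x^2}$, so there is no polynomial decomposition. A multiplier removes the obstruction:
$$
(1+x^2)P=aa^{\mathsf T}+bb^{\mathsf T},\qquad a=(1+x^2,1,0)^{\mathsf T},\quad b=(0,x,1+x^2)^{\mathsf T}.\tag{2}
$$
We ask how large the degree of such a multiplier must be in general.

Zheng, Fantuzzi and Papachristodoulou [3, Theorem 3] showed that an SOS matrix decomposes without a multiplier exactly when it has a Gram matrix with the same block pattern. Zheng and Fantuzzi later showed that this can fail for positive definite matrices [4, Proposition 2.1]. They also proved that every PSD polynomial matrix with a chordal pattern decomposes into SOS blocks after multiplication by some SOS polynomial [4, Theorem 2.2]. That theorem is the closest earlier result, and it does not bound the degree. Other kinds of sparsity in polynomial matrices are treated in [5], [6]. The degree estimates in [7]–[9] concern dense certificates and depend on a margin of positivity.

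This paper extends the theorem of [3] to all sparse SOS matrices, with a multiplier of optimal degree. For each minimal separator of $G$, add the sizes of its full components other than a largest one, and call the total $w(G)$. We prove three statements.

1. Every SOS matrix of degree at most $2d$ with pattern $G$ decomposes with an explicit SOS multiplier of degree at most $2d\,w(G)$.
2. If all minimal separators have the same size, no smaller degree suffices, for any $d$ and any number of variables.
3. For every chordal graph, degree $2d\,w(G)-c(G)$ is necessary, where $c(G)$ depends only on $G$.

The lower bounds hold for positive definite matrices, even if the multiplier is adapted to the matrix and the blocks are only required to be PSD. To our knowledge, no lower bound growing with the matrix size was known.

Section II collects facts on chordal graphs. Section III proves the decomposition theorem, and Section IV proves its optimality. Section V gives consequences for matrix-valued SOS programs, and Section VI concludes.

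## II. Preliminaries on chordal graphs

### A. Separators

Throughout, $G=(V,\mathcal E)$ is a connected graph on $r\ge2$ vertices. It is *chordal*, meaning that it has no induced cycle of length four or more. For $A\subseteq V$, let $N(A)$ be the set of vertices outside $A$ with a neighbor in $A$, and let $N[A]=A\cup N(A)$.

A component $A$ of $G-S$ is a *full component of $S$* if $N(A)=S$. A set with at least two full components is a minimal separator, or *separator* for short. It *splits* $Y$ from $X$ if these sets lie in different full components.

We use five facts. The first three are standard [2], [10], and the last two follow from the definitions.

- **(F1)** Every separator is a clique.
- **(F2)** Every full component of a clique $S$ has a vertex adjacent to all of $S$.
- **(F3)** The maximal cliques form the nodes of a *clique tree*. The cliques containing any given vertex form a subtree, and adjacent cliques intersect in a separator.
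- **(F4)** Two disjoint connected sets $X,Y$ with no edge between them are split by a separator. One can take the neighborhood of the component of $G-N[Y]$ containing $X$.
- **(F5)** A clique $T$ that meets a connected set $B$ lies in $N[B]$. If also $T\supseteq N(B)$, all full components of $T$ lie in $B$.

**Definition 1.** For weights $g\in\mathbb R^V_{\ge0}$, write $g(A)=\sum_{v\in A}g_v$ and $|g|=g(V)$. Define
$$
w(g)=\sum_{S}\Big(\sum_{A}g(A)-\max_A g(A)\Big),\qquad w(G)=w(\mathbf 1),
$$
where $S$ runs over the separators and $A$ over the full components of $S$.

### B. Light components and chains of separators

Give vertex $v\in\{1,\dots,r\}$ the weight $1+\epsilon2^v$, with $\epsilon>0$ small. Each separator $S$ then has a unique heaviest full component $H_S$, which also has the largest size. We call $H_S$ *heavy* and the other full components *light*. Thus $w(G)$ is the total size of all light components.

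**Lemma 1.** *Let $B$ be $V$ or a light component. There is a maximal clique $C_B$ with $N(B)\subsetneq C_B\subseteq N[B]$ such that every component of $B\setminus C_B$ is light.*

*Proof.* Maximal cliques $C$ with $N(B)\subsetneq C\subseteq N[B]$ exist by (F2). Let $A$ be a component of $B\setminus C$, and put $S=N(A)$. Then $S\subsetneq C$ by (F2) and maximality. The component $H$ of $G-S$ containing $C\setminus S$ is full, so $S$ is a separator.

Choose $C$ to minimize the total size of the heavy components of $B\setminus C$, and suppose that $A$ is heavy. If $S\not\supseteq N(B)$, then $H$ contains $H_{N(B)}$. This set outweighs $B\supseteq A$, a contradiction. Hence $S\supseteq N(B)$.

Replace $C$ by a maximal clique $C'$ containing $S$ and a vertex of $A$. A component of $B\setminus C'$ outside $A$ is either the light component $H$ or a component of $B\setminus C$. The components inside $A$ have total size less than $|A|$. This contradicts the choice of $C$. ∎

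Starting from $V$, declare the components of $B\setminus C_B$ to be the *children* of $B$. Let $\mathcal F$ be the set of proper descendants of $V$. Its members are distinct light components, so
$$
\sum_{B\in\mathcal F}|B|\le w(G).\tag{3}
$$

**Lemma 2.** *Let $X,Y$ be as in (F4). The separators that split $Y$ from $X$ can be numbered $R_1,\dots,R_L$ so that their full components $Y_j\supseteq Y$ increase and their full components $X_j\supseteq X$ decrease. For $j<L$, the set $R_j\cup R_{j+1}$ is a clique, and*
$$
\emptyset\ne R_j\setminus R_{j+1}\subseteq Y_{j+1},\qquad \emptyset\ne R_{j+1}\setminus R_j\subseteq X_j.\tag{4}
$$

*Proof.* Let $R\ne R'$ be two such separators, with full components $X_R,Y_R$ and $X_{R'},Y_{R'}$. If $s\in R\setminus R'$, then $X_R\cup\{s\}\cup Y_R$ is connected, so $R'$ meets $X_R$ or $Y_R$. Hence neither separator contains the other, and the clique $R'\setminus R$ lies in $X_R$ or in $Y_R$.

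In the first case, $Y_R\cup(R\setminus R')$ is connected and misses $R'$, so it lies in $Y_{R'}$. It follows in the same way that $X_{R'}\cup(R'\setminus R)\subseteq X_R$. The second case exchanges the roles of $R$ and $R'$. This gives the order and (4).

Suppose that $s\in R_j\setminus R_{j+1}$ and $s'\in R_{j+1}\setminus R_j$ are not adjacent. By (F4), some separator splits $Y_j\cup\{s\}$ from $X_{j+1}\cup\{s'\}$. It lies strictly between $R_j$ and $R_{j+1}$ in the order, which is impossible. ∎

## III. Decomposition of SOS matrices

### A. SOS matrices and multipliers

A symmetric polynomial matrix $P$ in $x\in\mathbb R^n$ is *PSD* if $P(x)\succeq0$ for all $x$. It is *SOS* if $P=M^{\mathsf T}M$ for a polynomial matrix $M$. For $n=1$ the two notions agree [11].

As in [3], $\Sigma^r_{n,2d}$ denotes the $r\times r$ SOS matrices of degree at most $2d$. Those with pattern $G$, meaning that they vanish at all pairs of distinct nonadjacent vertices, form $\Sigma^r_{n,2d}(\mathcal E,0)$. The matrix $E_C$ selects the coordinates in $C$.

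**Definition 2.** A nonzero polynomial $\sigma\ge0$ is a *multiplier* of $P$ if
$$
\sigma(x)P(x)=\sum_C E_C^{\mathsf T}P_C(x)E_C\tag{5}
$$
for PSD polynomial matrices $P_C$, called *blocks*, indexed by the maximal cliques. The least degree of a multiplier is denoted by $\mu(P)$.

### B. Decomposition of all sparse SOS matrices

**Theorem 1 (Decomposition with a multiplier).** *Every $P\in\Sigma^r_{n,2d}(\mathcal E,0)$ satisfies (5) with a nonzero SOS polynomial $\sigma$ of degree at most $2d\,w(G)$ and with blocks $P_C\in\Sigma^{|C|}_{n,\,2d(w(G)+1)}$. The polynomial $\sigma$ is a product of principal minors of $P$, so it is positive wherever $P$ is positive definite.*

*Proof.* Write $P=M^{\mathsf T}M$ and work over the field $\mathbb R(x)$. Columns of $M$ at distinct nonadjacent vertices are orthogonal.

*Step 1 (The multiplier).* Working upward in $\mathcal F$, choose $I_B\subseteq B$ indexing a basis of the span of the columns in $B$. Different children of $B$ span orthogonal subspaces. We may therefore require $I_B$ to contain the union $I'_B$ of the sets $I_A$ of its children. Define $I_V'$ in the same way.

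Let $\alpha_B$ and $\alpha'_B$ be the exterior products of the columns in $I_B$ and $I_B'$, an empty product being $1$. By the Cauchy–Binet formula,
$$
\theta_B:=\det P[I_B]=\|\alpha_B\|^2,\qquad \theta'_B:=\prod_{A\text{ child of }B}\theta_A=\|\alpha'_B\|^2 .
$$
Put $\sigma=\prod_{B\in\mathcal F}\theta_B$. This is a nonzero SOS polynomial, and (3) gives $\deg\sigma\le2d\,w(G)$.

*Step 2 (A rational decomposition).* Let $\Pi_B$ and $\Pi'_B$ be the orthogonal projectors onto the spans of the columns in $I_B$ and $I'_B$, and set $\Pi_V=I$. Since $\Pi'_B$ is the sum of the projectors $\Pi_A$ of the children, the matrices
$$
Z_B=M^{\mathsf T}(\Pi_B-\Pi'_B)M,\qquad B\in\mathcal F\cup\{V\},
$$
sum to $P$. The projector $\Pi_B-\Pi'_B$ annihilates the columns in the children of $B$ and those outside $N[B]$. Hence $Z_B$ is supported on $C_B$.

*Step 3 (Clearing denominators).* Let $\lrcorner$ denote contraction of multivectors. For $u\in\mathbb R^V$ and $B\in\mathcal F$, we claim that
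$$
\theta'_V\,u^{\mathsf T}Z_Vu=\|Mu\wedge\alpha'_V\|^2,\qquad
\theta_B\theta'_B\,u^{\mathsf T}Z_Bu=\|(Mu\wedge\alpha'_B)\,\lrcorner\,\alpha_B\|^2 .
$$
Fix $x$ with $\sigma(x)\neq0$. In a suitable orthonormal basis,
$$
\alpha'_B=\pm\sqrt{\theta_B'}\,e_1\wedge\dots\wedge e_p,\qquad \alpha_B=\pm\sqrt{\theta_B}\,e_1\wedge\dots\wedge e_q .
$$
Both sides of the second identity then equal $\theta_B\theta'_B\sum_{p<j\le q}(Mu)_j^2$. The first identity is checked in the same way.

The multivectors inside the norms are polynomial in $x$ and linear in $u$. The remaining factors of $\sigma$ are SOS, so every $\sigma Z_B$ is an SOS matrix. Its degree is at most $\deg\sigma+2d$ because $0\preceq\sigma Z_B\preceq\sigma P$. ∎

Step 2 is block Cholesky elimination [2], and Cholesky elimination also underlies [4]. Using minors as denominators is the idea of fraction-free elimination [12]. The bound comes from using each minor only once and from the elimination order of Lemma 1.

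For the matrix (1), take $C_V=\{2,3\}$. Then $\mathcal F=\{\{1\}\}$ and $\sigma=1+x^2$, and the construction returns (2).

## IV. Optimality of the degree

We take $n=1$ until the last step of this section, and we identify matrices with quadratic forms in $u\in\mathbb R^V$. The plan is to divide the available degree among "balanced" weight vectors, to build a matrix with large $\mu$ for each of them, and to glue these matrices together.

### A. Limits and gluing

All convergent sequences of polynomials have bounded degree, so pointwise and coefficientwise convergence agree.

Suppose that $P_\nu\to P$ and $\sigma_\nu\to\sigma\ne0$, where $\sigma_\nu$ is a multiplier of $P_\nu$. The terms in (5) lie between $0$ and $\sigma_\nu P_\nu$, so they converge along a subsequence. Hence $\sigma$ is a multiplier of $P$. Normalizing the multipliers gives
$$
\mu(P)\le\liminf\mu(P_\nu).\tag{6}
$$
Reznick [13] combined such limits with rescaling to rule out uniform denominators in Hilbert's 17th problem. We rescale at several points at once.

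For $g\in\mathbb N^V$, a matrix $P$ has *type* $g$ if it has pattern $G$ and $\deg P_{vv'}\le g_v+g_{v'}$ for all $v,v'$. Put $\Lambda_g(x)=\operatorname{diag}(x^{g_v})$. Then $\widetilde P=\Lambda_g^{-1}P\Lambda_g^{-1}$ is a polynomial in $1/x$. We call $\widetilde P(\infty)$ the *leading matrix* of $P$.

**Lemma 3 (Gluing).** *Let $P_1,\dots,P_p$ be PSD of types $g^1,\dots,g^p$. There is a PSD matrix $P$ of type $\sum_jg^j+(p-1)\mathbf 1$ with $\mu(P)\ge\sum_j\mu(P_j)$. If all $P_j$ have the same leading matrix $K$, the term $(p-1)\mathbf 1$ can be omitted.*

*Proof.* Let $\ell_1,\dots,\ell_p$ be the Lagrange polynomials for the nodes $1,\dots,p$. In the two cases, respectively, put
$$
U_\epsilon(x)=\sum_j\ell_j(x)^2\widetilde P_j\Big(\frac{x-j}\epsilon\Big),\qquad
U_\epsilon(x)=K+\sum_j\Big[\widetilde P_j\Big(\frac{x-j}\epsilon\Big)-K\Big].
$$
The first expression is PSD away from the nodes. In the second case, we first add $\eta\operatorname{diag}((1+x^2)^{g^j_v})$ to each $P_j$. For small $\eta>0$ this does not decrease $\mu(P_j)$, by (6). It keeps the leading matrices equal and gives $\widetilde P_j\succeq\eta I$. At any $x$, all but at most one of the brackets are $O(\epsilon)$, uniformly in $x$. So the second expression is also PSD for small $\epsilon$.

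Let $\Lambda(x)=\prod_j\Lambda_{g^j}(x-j)$. Then $P_\epsilon=\Lambda U_\epsilon\Lambda$ is a PSD polynomial matrix of the required type. For $t\ne0$ we have $U_\epsilon(j+\epsilon t)\to\widetilde P_j(t)$. Hence $P_\epsilon(j+\epsilon t)\to P_j(t)$ after congruence by a diagonal matrix independent of $t$.

Suppose that, along a sequence $\epsilon\to0$, there are multipliers $\sigma_\epsilon$ of $P_\epsilon$ of degree less than $\sum_j\mu(P_j)$. Along a subsequence, the normalized polynomials $\sigma_\epsilon(j+\epsilon t)$ converge to a multiplier of $P_j$, for every $j$. By Hurwitz's theorem, $\sigma_\epsilon$ has at least $\mu(P_j)$ complex roots within $O(\epsilon)$ of $j$, counted with multiplicity. Summing over $j$ gives a contradiction. ∎

### B. Balanced weights

**Definition 3.** Let $B$ be a connected set such that $N(B)$ is a clique. A nonzero $g\in\mathbb N^V$ is *balanced in $B$* in either of the following cases.

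- **(i)** It is supported on one vertex $v\in B$, which is adjacent to all of $N(B)$.
- **(ii)** There are a separator $S$ with $N(B)\subsetneq S\subseteq N[B]$, distinct full components $A_1,\dots,A_k$ of $S$ with $k\ge2$, and connected sets $B_i\subseteq A_i$ such that $N(B_i)$ splits $B_i$ from some $A_l$ with $l\ne i$. Moreover, $g=g_1+\dots+g_k$, where each vector $g_i$ is balanced in $B_i$ and all have the same total weight $m$.

In case (ii), every $A_i$ lies in $B$ by (F5). Let
$$
N(B_i)=R_{i,1},\ R_{i,2},\ \dots,\ R_{i,L_i}=S
$$
be the separators that split $B_i$ from $A_l$, ordered as in Lemma 2. We call this list the $i$th *leg*, and write $Y_{i,j}$ for the full component of $R_{i,j}$ containing $B_i$. The leg does not depend on $l$, because each member other than $S$ lies in $N[A_i]$ and omits a vertex of $S$.

We will also use the following observation.

- **(F6)** Let $S\ne T$ be separators. The full components of $S$ that $T$ misses either all lie in one full component of $T$, or all lie outside the full components of $T$.

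Indeed, if $T\supset S$, they are components of $G-T$ that are not full. Otherwise a vertex of $S\setminus T$ joins them.

**Lemma 4.** *In case (ii), $w(g)\le\sum_iw(g_i)+m\big(\sum_iL_i-1\big)$.*

*Proof.* We have $w(g)-\sum_iw(g_i)=\sum_T\varepsilon_T$, where
$$
\varepsilon_T=\sum_i\max_Yg_i(Y)-\max_Yg(Y)
$$
and $Y$ runs over the full components of the separator $T$. Clearly $\varepsilon_S=(k-1)m$.

A separator $T\ne S$ meets at most one $A_i$. By (F6), $\varepsilon_T=0$ unless $T$ meets some $A_i$ and all other $A_l$ lie in one full component $X$ of $T$. In that case $X$ has maximal $g$-weight, so
$$
\varepsilon_T=\max_Yg_i(Y)-g_i(X)\le m.
$$

Suppose that $T$ meets $B_i$. By (F5), there is $s\in N(B_i)\setminus T$. The full component of $N(B_i)$ containing $A_l$ misses $T$, so $s\in X$. If $g_i$ falls under case (i), its vertex is adjacent to $s$ and so lies in $X\cup T$. If $g_i$ falls under case (ii), then $s$ has a neighbor in each of its equally weighted components. As $T$ meets at most one of them, $g_i(X)\ge m/2$. In both cases $\varepsilon_T=0$.

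Thus $\varepsilon_T>0$ forces $B_i$ to lie in a full component of $T$ other than $X$. Then $T=R_{i,j}$ for some $j<L_i$, and the bound follows. ∎

**Lemma 5.** *There are vectors $g^1,\dots,g^p$ balanced in $V$ and numbers $\lambda_j>0$ with $\sum_j\lambda_jg^j=\mathbf 1$ and $\sum_j\lambda_jw(g^j)=w(G)$.*

*Proof.* Consider the cone of all $g\ge0$ such that $g(A)\le g(H_S)$ for every separator $S$ and every full component $A$ of $S$. This is a pointed rational polyhedral cone containing $\mathbf 1$, and $w$ is linear on it. It suffices to show that an integer vector $g$ spanning an extreme ray is balanced in $V$.

Call a separator *tied* if the largest $g$-weight of its full components is positive and is attained at least twice. The intersections of these *tied components* with $\operatorname{supp}g$ are its *parts*. The union of its parts is its *cluster*.

*Step 1 (Clusters are nested).* Let $S\ne T$ be tied, with parts of weights $m\ge m'$ respectively. We claim that they have the same parts, or their clusters are disjoint, or one tied component of $S$ contains all full components of $T$.

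Let $A_1,\dots,A_k$ be the tied components of $S$. If $T$ misses all of them, then (F6) and $km>m'$ show that the clusters are disjoint.

Otherwise, say $T$ meets $A_1$, and let $X$ be the component of $G-T$ containing $A_2$. Every full component $Y\neq X$ of $T$ misses $S\subseteq X\cup T$ and has a neighbor in $A_1$. Hence $Y\subseteq A_1$. If $X$ is not full, the third alternative holds. If $X$ is full, then $m\ge m'\ge g(X)\ge(k-1)m$ by (F6). This forces $k=2$ and $m'=m$, and the parts coincide.

*Step 2 (Extremality).* Let $U$ be $\operatorname{supp}g$ or a part. Partition $U$ into the maximal clusters it contains and the remaining single vertices. Suppose that there are two pieces $U_1,U_2$, and put
$$
g'=\frac{g|_{U_1}}{g(U_1)}-\frac{g|_{U_2}}{g(U_2)}.
$$
By Step 1, for every tied separator, either its cluster lies in one piece, or each of its parts contains or misses $U$. Its parts therefore have equal $g'$-weights. So $g\pm\epsilon g'$ belong to the cone for small $\epsilon$, contradicting extremality. Hence $U$ is a single vertex or a cluster.

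*Step 3 (The sets $B_i$).* Let $S$ be tied, let $U\subseteq A_i$ be one of its parts, and fix $l\ne i$.

- If $U=\{v\}$, let $X$ be the component of $G-N[v]$ containing $A_l$, and put $T=N(X)\cup\{v\}$.
- If $U$ is the cluster of a separator $T$, let $X$ be the component of $G-T$ containing $A_l$. It is not full, by Step 1.

In both cases, $T$ is a clique that misses $X$ and strictly contains $R=N(X)$. Let $B_i$ be the component of $G-R$ containing $T\setminus R$. Then $N(B_i)=R\subsetneq T\subseteq N[B_i]$, and $R$ splits $B_i$ from $A_l$. Also, $B_i$ contains $U$ and misses $S\subseteq X\cup R$, so $B_i\subseteq A_i$.

Induction on the size of the cluster now shows that $g|_U$ is balanced in $B_i$. Finally, Step 2 applied to $\operatorname{supp}g$ shows that $g$ is balanced in $V$. ∎

### C. Forcing factors of the multiplier

We first construct rational functions whose poles nearly cancel. The condition on subsums below also appears in the problem of prescribing the fixed-point multipliers of a complex polynomial [14].

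**Lemma 6.** *Let $b_1,\dots,b_k$ be real polynomials of degree $2m$, with $k\ge2$. Assume that $\delta=\sum_ib_i$ is monic of degree $2m$, that its roots are simple and nonreal, and that it is coprime to every proper nonempty subsum. Let $\Delta$ be a real polynomial of degree at most $2km$, with coefficient $c$ at $x^{2km}$. For small $\tau>0$ there are real monic polynomials $\delta_i$ of degree $2m$, tending to $\delta$ as $\tau\to0$, such that*
$$
1+\tau c-\sum_i\frac{b_i}{\delta_i}=\frac{\tau\Delta}{\delta_1\cdots\delta_k}.\tag{7}
$$

*Proof.* Write $\delta=q\bar q$, where $q$ is monic with all roots in the upper half-plane. Let the tuple $(q_1,\dots,q_k)$ of complex monic polynomials of degree $m$ range over a small closed ball in $\mathbb C^{km}$ centered at $(q,\dots,q)$. For $s\in[0,1]$, put
$$
\delta_{i,s}=q_i\big((1-s)\bar q+s\bar q_i\big),\qquad
\Phi_s=\Big(\sum_ib_i\prod_{l\ne i}\delta_{l,s}\Big)\bmod q_1\cdots q_k\ \in\mathbb C^{km}.
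$$

We have $\Phi_s=0$ exactly when $\sum_ib_i/\delta_{i,s}$ has no pole in the upper half-plane. Near a root $\omega$ of $q$, the $i$th term has one simple pole, with residue close to $b_i(\omega)/\delta'(\omega)$. No proper nonempty subsum of these residues vanishes, so cancellation forces all $k$ poles to coincide. Thus $q_1=\dots=q_k$. This polynomial then divides $\delta$, so it equals $q$. The center of the ball is therefore the only zero of $\Phi_s$, for every $s$.

The map $\Phi_0$ is holomorphic, and an isolated zero of a holomorphic map has positive Brouwer degree [15, Appendix B]. By homotopy, $\Phi_1$ has positive degree on the ball. Hence $\Phi_1+\tau(\Delta\bmod q_1\cdots q_k)$ has a zero for small $\tau$, and these zeros tend to the center as $\tau\to0$.

At such a zero, put $\delta_i=q_i\bar q_i$. The real polynomial $\sum_ib_i\prod_{l\ne i}\delta_l+\tau\Delta$ is divisible by $\prod q_i$ and by its conjugate, hence by $\prod\delta_i$. Comparing the coefficients of $x^{2km}$ gives (7). ∎

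To a vector $g$ balanced in $B$ we attach linear forms in $u$, called its *variables*, and a distinguished linear form $y$.

- In case (i), the only variable is $u_v$, and $y=(x+\beta)^{|g|}u_v$ for an arbitrary real $\beta$.
- In case (ii), the variables are those of $g_1,\dots,g_k$ together with $z_{i,j}=\sum_{v\in R_{i,j}}u_v$ for $1\le j\le L_i$. The forms $z_{i,L_i}$ coincide and count as one variable, which is $y$.

All variables are supported on $N[B]$. They have the following properties, of which the last two concern case (ii).

- **(V1)** All variables can be given arbitrary values by changing $u$ on $B$.
- **(V2)** The variables of $g_i$ and $z_{i,1},\dots,z_{i,j-1}$ can be given arbitrary values by changing $u$ on $Y_{i,j}$. No other variable depends on these coordinates.
- **(V3)** All variables other than $z_{i,j}$ can be given arbitrary values without changing $u$ on $R_{i,j}$.

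For (V1), first set $y$ using a vertex of $S\cap B$. Next set the $z_{i,l}$ for decreasing $l$, using a vertex of $R_{i,l}\setminus R_{i,l+1}$. By (4), this does not disturb the values already set. Finally, by induction, set the variables of each $g_i$ by changing $u$ on $B_i$, which affects no other variable. The same procedure gives (V2). For (V3), first set $z_{i,j+1},\dots,z_{i,L_i}$ in this order, using vertices of $R_{i,l}\setminus R_{i,l-1}$, and then continue as before.

A *load* is a quadratic form $W=y\,\ell+W_0$, where $\ell$ is a linear form and $W_0$ is a quadratic form in the coordinates in $N(B)$, both with constant coefficients. Its norm is that of the pair $(\ell,W_0)$.

**Lemma 7.** *Fix a degree bound $D$, and let $g$ be balanced in $B$. There are a monic polynomial $h\ge0$ of degree $2|g|$ and a nonzero polynomial $F$ of degree at least $2w(g)$ with the following property.*

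*For every polynomial $\Delta>0$ of degree $2|g|$ coprime to $h$, there is a sequence $Q_\nu$ of matrices of type $g$ such that:*

*(a) For every real $x$, $Q_\nu$ is a positive definite form in the variables of $g$. Moreover, $\min_u(Q_\nu-2y)=-h_\nu/\Delta_\nu$, where $h_\nu\to h$ and $\Delta_\nu\to\Delta$ are polynomials of degree at most $2|g|$.*

*(b) Let $W_\nu$ be bounded loads. If multipliers $\sigma_\nu$ of $Q_\nu+W_\nu$, of degree at most $D$, converge to $\sigma$ along a subsequence, then $F$ divides $\sigma$.*

*Proof.* In case (i), take $h=(x+\beta)^{2|g|}$, $F=1$ and $Q_\nu=\Delta u_v^2$. In case (ii), let $h_i,F_i,y_i$ be the data of $g_i$, given by induction.

*Step 1 (Choice of $h$ and $F$).* Translate $x$ separately in the data of each $g_i$, so that the $h_i$ are pairwise coprime and the $F_i$ are pairwise coprime. For numbers
$$
0=\rho_{i,0}<\rho_{i,1}<\dots<\rho_{i,L_i}=\rho_i,\qquad \sum_i1/\rho_i=1,
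$$
define the positive monic polynomials
$$
\delta=\sum_i\frac{h_i}{\rho_i},\qquad f_{i,j}=h_i+\frac{\rho_{i,j}}{\rho_i}(\delta-h_i)\quad(1\le j\le L_i).
$$
We require that $b_i=h_i/\rho_i$ satisfy the assumptions of Lemma 6. We also require that $\delta$, the $f_{i,j}$ with $j<L_i$, and the $F_i$ be pairwise coprime.

Such numbers exist. In a pencil spanned by two coprime polynomials, all but finitely many members have simple roots and avoid any given finite set. Apply this to choose the $1/\rho_i$ one at a time, keeping subsums over disjoint index sets coprime, and normalize. Then apply it to choose the ratios $\rho_{i,j}/\rho_i$ one at a time. The requirements say that certain resultants are nonzero, so they hold generically.

Put
$$
h=\delta^k,\qquad F=\delta^{k-1}\prod_i\Big(F_i\prod_{j<L_i}f_{i,j}\Big).
$$
Then $\deg F=\sum_i\deg F_i+2m(\sum_iL_i-1)\ge2w(g)$ by Lemma 4.

*Step 2 (Construction of $Q_\nu$).* Let $\tau=\tau_\nu\downarrow0$, and take $c$ and $\delta_i$ from Lemma 6. The polynomial
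$$
\Delta^{(i)}=(\delta_i-h_i)/\rho_i+h_i/\rho_{i,1}
$$
tends to $f_{i,1}/\rho_{i,1}$. For small $\tau$ it is therefore positive, of degree $2m$, and coprime to $h_i$.

Let $Q^{(i)}$ be a member of the sequence for $g_i$ and $\Delta^{(i)}$, to be chosen late in that sequence. Let $h_i^*,\Delta_i^*$ be its polynomials in (a). With $z_{i,0}=y_i$, define
$$
\tau Q_\nu=\tau c\,y^2+\sum_iJ_{i,L_i},\qquad
J_{i,j}=Q^{(i)}-\frac{y_i^2}{\rho_{i,1}}+\sum_{l=1}^{j}\frac{(z_{i,l}-z_{i,l-1})^2}{\rho_{i,l}-\rho_{i,l-1}}.\tag{8}
$$
Each square is supported on a clique, by Lemma 2 and Definition 3. Hence $Q_\nu$ has type $g$.

Put
$$
a_i=\Delta_i^*-h_i^*/\rho_{i,1},\qquad f^*_{i,j}=h_i^*+\rho_{i,j}a_i,\qquad \delta_i^*=f^*_{i,L_i}.
$$
Choose the $Q^{(i)}$ late enough that $a_i\to(\delta-h_i)/\rho_i$ and $f^*_{i,j}\to f_{i,j}$ as $\nu\to\infty$. Then all $f_{i,j}^*$ are positive for large $\nu$.

Minimizing over the variables in (V2) gives
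$$
\min J_{i,j}=\frac{a_i}{f^*_{i,j}}\,z_{i,j}^2.\tag{9}
$$
For $j=1$, this follows from (a) for $Q^{(i)}$. To pass from $j$ to $j+1$, eliminate $z_{i,j}$. Its pivot is $f^*_{i,j+1}/\big((\rho_{i,j+1}-\rho_{i,j})f^*_{i,j}\big)>0$, and its optimal value is $z_{i,j+1}f^*_{i,j}/f^*_{i,j+1}$. This is the rule for resistors in series.

Eliminating all variables but $y$ from $Q_\nu$ thus leaves $(\Delta_\nu/h_\nu)y^2$, where
$$
h_\nu=\prod_i\delta_i^*,\qquad \Delta_\nu=h_\nu\Big(c+\frac1\tau\sum_i\frac{a_i}{\delta_i^*}\Big).
$$
For fixed $\tau$, identity (7) shows that $\Delta_\nu$ tends to $\Delta$ as the $Q^{(i)}$ are taken later. Choose them so that $\|\Delta_\nu-\Delta\|\le1/\nu$. Then (a) holds after discarding finitely many $\nu$.

By (b) for $g_i$ and compactness, we may also take $Q^{(i)}$ so late that the following holds.

> $(*)$ For every load $W$ of $g_i$ with $\|W\|\le\nu$, every multiplier of $Q^{(i)}+W$ of unit norm and degree at most $D$ is within $1/\nu$ of a multiple of $F_i$ of degree at most $D$.

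It remains to prove (b). We may assume that $\sigma\neq0$ and $\|\sigma_\nu\|=1$. Put $P_\nu=\tau(Q_\nu+W_\nu)$, and fix a decomposition (5) of $\sigma_\nu P_\nu$. Since the factors $F_i$, $f_{i,j}$ and $\delta^{k-1}$ of $F$ are coprime, we can treat them separately.

*Step 3 ($F_i$ divides $\sigma$).* We make a constant linear substitution in $u$. Keep the coordinates in $N[B_i]$, and set to zero those outside $N[B_i]\cup\bigcup_lB_l$. For $l\ne i$, use (V1) to choose the coordinates in $B_l$ as linear functions of those in $N(B_i)$, so that all variables of $g_l$ vanish.

A block whose clique meets $B_i$ is unchanged. Every other block becomes supported on the clique $N(B_i)$. By (8), $P_\nu$ becomes $Q^{(i)}$ plus a load of $g_i$ that is bounded in $\nu$. Hence $(*)$ gives $F_i\mid\sigma$.

*Step 4 ($f_{i,j}$ divides $\sigma$).* Let $j\le L_i$, and let $e$ be the unit vector of a vertex of $R_{i,j}$. Let $Z$ be the sum of the blocks whose cliques meet $Y=Y_{i,j}$. The form $Z-\sigma_\nu J_{i,j}$ does not depend on the coordinates in $Y$. By (V2) and (9),
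$$
\psi_{i,j}:=\min_{u\in e+\mathbb R^{Y}}Z(u)=\frac{\sigma_\nu a_i}{f^*_{i,j}}+\pi_\nu,\tag{10}
$$
where $\pi_\nu$ is a polynomial of bounded degree. As $Z$ is supported on $Y\cup R_{i,j}$, we have $0\le\psi_{i,j}\le\sigma_\nu P_\nu(u)$ for every $u$ that agrees with $e$ on $R_{i,j}$.

Fix $x$. By (V3), there is such a $u$ that minimizes $Q_\nu$ subject to $y=\delta_i^*/f^*_{i,j}$, since this minimizer has $z_{i,j}=1$. The values of all the leg variables stay bounded as $\nu\to\infty$. The procedure in (V3) therefore gives bounded coordinates outside $\bigcup_lB_l$, and in particular on $N(B)$. Hence
$$
P_\nu(u)=\tau\big(y^2\Delta_\nu/h_\nu+W_\nu(u)\big)\to0 .
$$
So $\psi_{i,j}\to0$ pointwise. By (10), $\sigma(\delta-h_i)/f_{i,j}$ is a limit of polynomials of bounded degree, and thus a polynomial. Since $\delta$ and $h_i$ are coprime, so are $\delta-h_i$ and $f_{i,j}$. Therefore $f_{i,j}\mid\sigma$.

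*Step 5 ($\delta^{k-1}$ divides $\sigma$).* Let $e$ be the unit vector of a vertex of $S\cap B$. Let $Z_0$ be the sum of the blocks whose cliques meet no $A_i$. The load vanishes on $e+\mathbb R^{A_1\cup\dots\cup A_k}$. Minimizing $\sigma_\nu P_\nu$ over this set gives
$$
\frac{h_\nu}{\tau}Z_0(e)+\sum_i\frac{h_\nu}\tau\,\psi_{i,L_i}=\sigma_\nu\Delta_\nu .
$$
By (10), each term on the left is a nonnegative polynomial divisible by a product of $k-1$ of the $\delta_i^*$. Each is bounded above by $\sigma_\nu\Delta_\nu$, so all converge along a subsequence. Their limits are divisible by $\delta^{k-1}$. Hence $\delta^{k-1}\mid\sigma\Delta$, and $\Delta$ is coprime to $\delta$. ∎

Two consequences will be used.

- **(C1)** If $g$ is balanced in $V$, some PSD matrix $Q$ of type $g$ has $\mu(Q)\ge2w(g)$. Otherwise, normalized multipliers of the $Q_\nu$ would accumulate at a nonzero multiple of $F$ of degree less than $\deg F$.
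- **(C2)** Let $\mathcal T$ be a tree made of $k\ge2$ paths, with $L_1,\dots,L_k$ edges, joined at a common end. Give its edges generic positive resistances $\rho_{ab}$. Then there is a PSD form $\Theta$ with pattern $\mathcal T$, of type $1$ on the leaves and $0$ elsewhere, whose leading matrix is $\sum_{ab}(u_a-u_b)^2/\rho_{ab}$ and for which $\mu(\Theta)\ge2(\sum_iL_i-1)$.

For (C2), run the proof on $\mathcal T$ with $m=1$. Let the increments $\rho_{i,l}-\rho_{i,l-1}$ be the resistances, which we may rescale by a common factor. Here $Q^{(i)}=\Delta^{(i)}u_v^2$ involves no approximation, so $\Delta_\nu=\Delta$. We may therefore take $\Delta=1$ and $c=0$, since the exact degree of $\Delta$ served only to keep $\Delta_\nu$ positive. In (8) we then have $Q^{(i)}-y_i^2/\rho_{i,1}=a_iu_v^2$ with $\deg a_i\le1$. Thus $\Theta=\tau Q_\nu$ has the stated leading matrix, and the bound on $\mu(\Theta)$ holds for large $\nu$ as in (C1).

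### D. The lower bound

**Theorem 2 (Optimality).** *There is a constant $c(G)$ with the following property. For all $n,d\ge1$, some $P\in\Sigma^r_{n,2d}(\mathcal E,0)$ is positive definite on $\mathbb R^n$ and satisfies*
$$
\mu(P)\ge2d\,w(G)-c(G).
$$
*If all separators of $G$ have the same size, one can take $c(G)=0$.*

*Proof.* The first four steps construct a univariate PSD matrix of type $d\mathbf 1$.

*Step 1 (General graphs).* Take $g^j$ and $\lambda_j$ from Lemma 5, and put
$$
c(G)=2(p-1)w(G)+2\sum_jw(g^j).
$$
The claim is trivial if $2d\,w(G)\le c(G)$. Otherwise let $N_j=\lfloor(d-p+1)\lambda_j\rfloor$. Apply (C1) to the nonzero vectors $N_jg^j$, and glue the resulting matrices by Lemma 3. The result has type $d\mathbf 1$, and
$$
\mu(P)\ge2\sum_jN_jw(g^j)\ge2d\,w(G)-c(G).
$$

In Steps 2–4, all separators have size $\kappa$. We may assume that $G$ is not complete. For a separator $T$, every component $Y$ of $G-T$ is now full, since otherwise $N(Y)$ would be a smaller separator.

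*Step 2 (An integral form of Lemma 5).* Sort the components of $G-C_V$ into *classes* according to their neighborhoods. They are light by Lemma 1. So, for the class with neighborhood $S$, the heavy component $H_S$ consists of $C_V\setminus S$ and all other classes.

We partition $V$ into *groups* of two kinds. A trivial group is a single vertex of $C_V$. A nontrivial group consists of one or more vertices from distinct components of a class $S$, together with one vertex of $H_S$.

Suppose that some class $S$ contains at least half of the vertices outside $C_V$. Let $q$ be the larger of the size of its largest component and the number of vertices in the other classes. Then $q$ is at most $|H_S|$ and at most the number of vertices in the class. List the class component by component, and deal its vertices cyclically into $q$ piles. Add a different vertex of $H_S$ to each pile, using all vertices of the other classes.

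If there is no such class, list the $r'$ vertices outside $C_V$ class by class. Pair the positions $i$ and $i+\lceil r'/2\rceil$. If a vertex of a class $S$ is left over, pair it with a vertex of $C_V\setminus S$. In both cases, the unused vertices of $C_V$ form trivial groups.

We claim that
$$
\sum_\Gamma w(\mathbf 1_\Gamma)=w(G),\tag{11}
$$
where $\Gamma$ runs over the groups. For a separator $T$, let $X_T$ be the component of $G-T$ containing $C_V\setminus T$. Any other component lies in a component $A$ of $G-C_V$, so it contains at most one vertex of $\Gamma$. If it contains one, then $H_{N(A)}$ contains another. Also $H_{N(A)}\subseteq X_T$, because it meets $C_V$ and misses $N[A]\supseteq T$. Hence $X_T$ has maximal weight for every $\mathbf 1_\Gamma$ simultaneously, which proves (11).

Trivial groups contribute zero to (11). For a nontrivial group, $\mathbf 1_\Gamma$ is balanced in $V$, by the single-vertex construction in Step 3 of Lemma 5.

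*Step 3 (A common leading matrix).* Choose vectors $p_\Gamma\in\mathbb R^\kappa$, any $\kappa$ of which are independent, and put $p_v=p_\Gamma$ for $v\in\Gamma$. For $\xi\in\mathbb R^\kappa$, let $u^\xi=(\langle p_v,\xi\rangle)_{v\in V}$. No group contains an edge, so any $\kappa$ coordinates of $u^\xi$ within a clique determine $\xi$.

For each maximal clique $C$, choose a constant PSD form $K_C$ on $\mathbb R^C$ with kernel $\mathcal A_C=\{u^\xi|_C:\xi\in\mathbb R^\kappa\}$. Put $K=\sum_CK_C$. This is a stress matrix in the sense of rigidity theory [16].

Fix a nontrivial group $\Gamma$. Its vertices and the separators on its legs form the nodes of a tree $\mathcal T$ as in (C2), with $\Gamma$ as the set of leaves. Attach a linear form $\zeta_a$ to each node:

- For a leaf $v$, let $\zeta_v=u_v$.
- For a separator $R$, write $p_\Gamma=\sum_{v\in R}c_vp_v$ and let $\zeta_R=\sum_{v\in R}c_vu_v$. All $c_v$ are nonzero because $R\cap\Gamma=\emptyset$.

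Then $\zeta_a(u^\xi)=\langle p_\Gamma,\xi\rangle$ for every node $a$.

For each edge $ab$ of $\mathcal T$, choose a maximal clique $C$ containing the supports of $\zeta_a$ and $\zeta_b$, and call it an *edge clique*. Different edges receive different cliques, since by (4) their supports meet different components of some separator on the legs.

The form $\zeta_a-\zeta_b$ is nonzero and vanishes on $\mathcal A_C$. Hence there is a unique $\rho_{ab}>0$ for which
$$
K'_C=K_C-(\zeta_a-\zeta_b)^2/\rho_{ab}
$$
is PSD with a kernel of dimension $\kappa+1$. Within this kernel, $\zeta_a-\zeta_b$ vanishes exactly on $\mathcal A_C$. Put $K'_C=K_C$ for the other cliques, and let $K'=\sum_CK'_C$.

Scaling the $K_C$ by generic positive constants makes the resistances $\rho_{ab}$ generic for all groups at once. Take $\Theta$ from (C2), put $\Lambda=\Lambda_{\mathbf 1_\Gamma}$, and define
$$
P_\Gamma(u)=\Theta(\zeta(u))+K'(\Lambda u).
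$$
This form is PSD, has type $\mathbf 1_\Gamma$, and has leading matrix $K$.

*Step 4 (Multipliers of $P_\Gamma$ are multipliers of $\Theta$).* First, $\zeta$ maps $\ker K'$ onto $\mathbb R^{\mathcal T}$. To see this, build $u\in\ker K'$ one clique at a time along a clique tree. Values on a separator extend uniquely to $\mathcal A_C$, and at an edge clique the extra kernel dimension lets us prescribe $\zeta_a-\zeta_b$. Adding a vector $u^\xi$ then shifts all $\zeta_a$ by any common amount.

Let $\iota:\mathbb R^{\mathcal T}\to\ker K'$ be a linear right inverse of $\zeta$. Let $\Lambda_{\mathcal T}$ multiply the leaf coordinates by $x$. The substitution
$$
u=\Lambda^{-1}\iota\Lambda_{\mathcal T}\,t,\qquad t\in\mathbb R^{\mathcal T},
$$
is polynomial in $x$, because it gives $u_v=t_v$ for $v\in\Gamma$. It turns $P_\Gamma(u)$ into $\Theta(t)$.

Consider a decomposition (5) of $\sigma P_\Gamma$, and its block on a clique $C$. Let $C'$ be an edge clique nearest to $C$ in the clique tree, with edge $ab$. Suppose that $t_a=t_b=0$. Then $\Lambda u$ agrees on $C'$ with some $u^\xi$ for which $\langle p_\Gamma,\xi\rangle=0$. This agreement propagates along the path to $C$, since that path contains no further edge clique.

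The vector $u^\xi$ vanishes on $\Gamma$, so $u$ itself agrees with $u^\xi$ on $C$ for $x\ne0$. Since $P_\Gamma(u^\xi)=0$, the block vanishes at $u$. After the substitution, the block is thus a PSD form that vanishes whenever $t_a=t_b=0$. It therefore depends only on $t_a$ and $t_b$.

Hence $\sigma$ is a multiplier of $\Theta$ on $\mathcal T$. By (C2) and Lemma 4,
$$
\mu(P_\Gamma)\ge2\Big(\sum_iL_i-1\Big)\ge2w(\mathbf 1_\Gamma).
$$
Now glue $d$ copies of every $P_\Gamma$, using the second case of Lemma 3. The result has type $d\mathbf 1$, and $\mu(P)\ge2d\,w(G)$ by (11).

*Step 5 (Definiteness and more variables).* Add $\eta(1+x^2)^dI$ to the matrix obtained. For small $\eta>0$, this does not decrease $\mu$, by (6). The resulting $P$ is positive definite and univariate, hence SOS [11]. Regard it as a matrix in $x_1,\dots,x_n$ that depends only on $x_1$. Any multiplier restricts to a univariate multiplier when $x_2,\dots,x_n$ are fixed generically, so the bound persists. ∎

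**Corollary 1.** *For all $n,d\ge1$, the least degree of an SOS multiplier that suffices for every connected chordal pattern of order $r$ is exactly $2d\lfloor(r-1)^2/4\rfloor$. It is needed for tridiagonal matrices.*

*Proof.* For a path, $w(G)=\sum_{j=1}^{r-2}\min(j,r-1-j)=\lfloor(r-1)^2/4\rfloor$, and Theorem 2 applies with $c(G)=0$.

For the upper bound, we estimate the sum in (3). The children of $V$ have sizes $a_i\le(r-1)/2$, with $\sum a_i\le r-2$. By induction, a set of size $a$ and its descendants have total size at most $a(a+1)/2$.

If $r=2s+2$, the sum is at most $s(s+1)$. If $r=2s+1$ and no $a_i$ equals $s$, it is at most $(2s-1)s/2\le s^2$. If $r=2s+1$ and some $a_i$ equals $s$, it is at most $s(s+1)/2+s(s-1)/2=s^2$. ∎

## V. Application to matrix-valued SOS programs

Consider the eigenvalue problem used as a test case in [3],
$$
\min_\gamma\ \gamma\quad\text{subject to}\quad P+\gamma I\in\Sigma^r_{n,2d}(\mathcal E,0).\tag{12}
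$$
Replace its constraint by the existence of a nonzero SOS polynomial $\sigma$ of degree at most $D$ such that $\sigma(P+\gamma I)$ is a sum of SOS matrices supported on cliques. For fixed $\gamma$, this is a semidefinite feasibility problem once the Gram matrix of $\sigma$ is normalized to have unit trace. Feasibility is monotone in $\gamma$, so the optimal value can be found by bisection.

Every feasible $\gamma$ certifies that $P+\gamma I$ is PSD. By Theorem 1, the choice $D=2d\,w(G)$ retains every $\gamma$ feasible for (12), so the conservatism observed in [3] disappears. For the patterns in Table I, Theorem 2 shows that every smaller $D$ rejects some positive definite SOS matrix.

**Table I.** Exact worst-case multiplier degree, for all $n,d\ge1$.

| Pattern | Degree |
|---|---|
| Arrow of order $r$ | $2d(r-2)$ |
| Block arrow with blocks of sizes $r_i$ besides the head | $2d\big(\sum_ir_i-\max_ir_i\big)$ |
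| Band of order $r$ and half-bandwidth $\kappa$ | $2d\lfloor(r-\kappa)^2/4\rfloor$ |
| Tree, where the largest component of $G-v$ has size $b_v$ | $2d\sum_v(r-1-b_v)$ |

These values also limit the savings that a lossless clique decomposition can offer. For univariate tridiagonal matrices, the guarantee requires Gram blocks of order about $dr^2/2$, while the dense Gram matrix has order $r(d+1)$. A multiplier of low degree may work for a given instance, but it cannot work for all instances.

## VI. Conclusion

Every SOS matrix of degree at most $2d$ with a chordal pattern $G$ decomposes along its cliques after multiplication by a product of principal minors of degree at most $2d\,w(G)$. The coefficient $w(G)$ is optimal for every chordal graph. The bound itself is exact when all minimal separators have the same size, and in the worst case over patterns of a given order.

We have not determined whether $c(G)$ can be taken to be zero when the separators have different sizes. The corresponding degree problem for the completion theorem of [3] is also left open.
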